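# From exponential masks to algebraic groups: a classification of tractable shortest-path masks on weighted trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Choromanski et al. (2022) showed that the mask $[f(\mathrm{dist}(i,j))]$ of a weighted tree with $L$ nodes can be applied in linear time when $f=\exp(\tau)$ with $\tau$ affine. We determine how far this extends among all smooth functions $f$, for exact computation by circuits. Linear size is possible exactly for exponential polynomials. Size $O(L^{2-\varepsilon})$ is possible exactly for rational functions along one-parameter subgroups of commutative algebraic groups, a class that includes elliptic functions. Every other smooth $f$ needs $\Omega(L^2/\log L)$ operations, and needs $\Theta(L^2)$ unless it is algebraic over that class. In particular, every non-affine entire $\tau$ has cost $\Theta(L^2)$. The lower bounds are unconditional, allow unlimited preprocessing and hold already on paths.

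## 1. Introduction & Related Work

Low-rank attention avoids the quadratic cost of Transformers by never forming the attention matrix. Masking, which supplies information about the structure of the input, can bring that cost back. Choromanski et al. (2022) proved that it does not do so if the mask supports fast matrix-vector multiplication.

Their main examples are the masks $[f(\mathrm{dist}_G(i,j))]$. On unweighted grids and trees they handle every $f$. On weighted trees, their Lemma 3.5 handles $f=\exp(\tau)$ for affine $\tau$. They leave open the description of all tractable pairs $(G,f)$. Weighted trees include sequences with irregular time stamps, and we ask:

*For which functions $f$ can the mask of every weighted tree be applied in linear, or in truly sub-quadratic, time?*

Earlier answers are lists of sufficient conditions. Choromanski et al. (2023) added trigonometric functions. The closest work is that of Choromanski et al. (2024), who call $f$ *cordial* if all matrices $[f(a_i+b_j)]$ can be applied in near-linear time. They show that polynomials, $e^{\lambda z}/(z+c)$ and, following Cabello (2019), all rational functions are cordial. They also treat exponentiated quadratics on rational weights, at a cost that depends on the weights. Roy et al. (2026) adapt such algorithms to the shape of the tree.

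We know of no converse to these results. The kernel lower bounds of Alman et al. (2020) are conditional and need growing dimension. The structural algorithms of Anand et al. (2025) concern matrices with few distinct values per column.

We prove the following.

1. Smooth functions fall into four explicit classes, which determine when linear and truly sub-quadratic masking are possible (Theorem 3.1).
2. A fast algorithm forces strong regularity. If a smooth $f$ costs $o(L^2)$ on weighted paths, then $f$ is analytic and is algebraic over functions that come from algebraic groups (Theorem 3.6).
3. The affine hypothesis in Lemma 3.5 of Choromanski et al. (2022) cannot be relaxed to any other entire function, even at the price of $o(L^2)$ time (Corollary 3.7).
4. Several new masks are tractable, including $1/(z+e^z)$, $1/(3+\cos z+\cos\sqrt2 z)$ and elliptic functions (Lemma 4.1).

The tools are dimension counting for circuits, differential algebra and Weil's theorem on birational group laws. We credit each where it is used. Longer proofs are deferred to the Appendix.

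## 2. Preliminaries

Trees have positive real edge weights. For $f:[0,\infty)\to\mathbb R$, write $\mathbf M(G,f)=[f(\mathrm{dist}_G(i,j))]$. The value $f(0)$ affects only the diagonal and is arbitrary. Statements about the form of $f$ refer to $(0,\infty)$, and *smooth* means $C^\infty$ there.

**Definition 2.1 (cost of a mask).** A *linear circuit* is a sequence of gates $\alpha u+\beta v$, where $\alpha,\beta\in\mathbb C$ and $u,v$ are inputs or earlier gates. Let $C(\mathbf M)$ be the least number of gates computing $\mathbf x\mapsto\mathbf M\mathbf x$. Let $T_f(L)$ be the maximum of $C(\mathbf M(G,f))$ over trees with at most $L$ nodes, and let $P_f(L)$ be the maximum over paths.

Clearly $P_f(L)\le T_f(L)\le L^2$, and passing to a submatrix does not increase $C$. Restricting to real coefficients changes the cost by at most a constant factor. The circuit may depend arbitrarily on $G$ and $f$, so preprocessing is free in both our upper and our lower bounds.

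Nonlinear gates do not help. If a circuit of differentiable two-argument gates computes $\mathbf M\mathbf x$ on an open set, its differential at one point is a linear circuit of the same size. Also, masked softmax attention with zero queries and keys returns $\mathbf M\mathbf V$ up to a fixed row scaling. For positive $f$, our lower bounds therefore apply to exact masked attention itself, up to an additive $L$.

**Definition 2.2 (quasi-abelian functions).** A meromorphic function on $\mathbb C$ is *quasi-abelian* if it equals $R\circ\gamma$, where:

- $\mathbb G$ is a connected commutative complex algebraic group;
- $\gamma:\mathbb C\to\mathbb G$ is a holomorphic homomorphism with Zariski-dense image;
- $R$ is a rational function on $\mathbb G$.

A function on an interval is quasi-abelian if it is the restriction of such a function. It is *algebraic over the quasi-abelian functions* if $f^e+h_{e-1}f^{e-1}+\dots+h_0=0$ away from poles, for some $e\ge1$ and quasi-abelian $h_l$.

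For example, take $\gamma(z)=(z,e^{\lambda_1z},\dots,e^{\lambda_kz})$ and let $\mathbb G$ be the Zariski closure of its image in $\mathbb C\times(\mathbb C^*)^k$. This gives all rational expressions in $z$ and exponentials. Among them are the *exponential polynomials* $\sum_l p_l(z)e^{\lambda_lz}$, with $p_l$ polynomials. Taking $\mathbb G$ to be an elliptic curve gives the elliptic functions. The quasi-abelian functions are closed under translation of the argument.

## 3. Fast masks need addition laws

**Theorem 3.1 (classification of tree masks).** *Let $f$ be smooth. The first row of the table that describes $f$ gives bounds on its cost. Implied constants and $\varepsilon>0$ may depend on $f$.*

| Class | Form of $f$ | Lower bound on $P_f(L)$ | Upper bound on $T_f(L)$ |
|---|---|---|---|
| I | exponential polynomial | | $O(L)$ |
| II | quasi-abelian | $\Omega(L\log L/\log\log L)$ | $O(L^{2-\varepsilon})$ |
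| III | algebraic over the quasi-abelian functions | $\Omega(L^2/\log L)$ | $L^2$ |
| IV | any other | $\frac12\lfloor L/2\rfloor^2$ for $L\ge4$ | $L^2$ |

This section proves rows III and IV. Section 4 proves rows I and II.

### 3.1. Small circuits give polynomial identities

For $a,b\in\mathbb R^n$, put $\mathbf H(a,b)=[f(a_i+b_j)]_{i,j\le n}$.

**Definition 3.2 (identities).** Let $I\subseteq(0,\infty)$ be an open interval. An *identity* of $f$ on $I$ is a nonzero real polynomial $\Phi$ in the entries of an $n\times n$ matrix, for some $n$, such that $\Phi(\mathbf H(a,b))=0$ whenever all $a_i+b_j$ lie in $I$. It is *multilinear* if it has degree at most one in each entry.

The next lemma is a standard dimension count, in the manner of Shoup & Smolensky (1997) and Kumar & Volk (2020).

**Lemma 3.3.** *If $1\le s<n^2/2$, then some nonzero real polynomial $\Phi$ vanishes on all $n\times n$ matrices of cost at most $s$. If $n\ge64$ and $s\le n^2/(20\log_2n)$, then $\Phi$ can be taken multilinear.*

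**Corollary 3.4.** *Let $f$ be continuous on $I$. If $f$ has no identity on $I$, then $P_f(2n)\ge n^2/2$ for $n\ge2$. If it has no multilinear identity on $I$, then $P_f(2n)>n^2/(20\log_2n)$ for $n\ge64$. The hard paths can be given rational weights.*

*Proof.* Take $\Phi$ from Lemma 3.3 with the largest permitted $s$. Since $\Phi$ is not an identity, $\Phi(\mathbf H(a,b))\ne0$ on a nonempty open set of pairs $(a,b)$ with all $a_i+b_j\in I$. Choose a rational point of this set with distinct $a_i$ and distinct $b_j$. The $2n$ points $-a_i$ and $b_j$ of the real line form a weighted path, and its mask contains $\mathbf H(a,b)$. ∎

### 3.2. From identities to algebraic groups

Let $\mathcal M$ be the field of meromorphic germs at $0\in\mathbb C$. Let $\mathcal F$ be the field of germs at $(0,0)\in\mathbb C^2$ generated by all $u(x)$ and $v(y)$ with $u,v\in\mathcal M$. Thus $h(x+y)\in\mathcal F$ means that $h$ has an *addition law*

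$$h(x+y)=\frac{\sum_l p_l(x)\,v_l(y)}{\sum_l r_l(x)\,v_l(y)},\tag{1}$$

where both sums are finite.

**Lemma 3.5 (addition laws).** *If $h\in\mathcal M$ and $h(x+y)\in\mathcal F$, then $h$ is the germ of a quasi-abelian function.*

This lemma is classical in substance. Results of its type go back to Weierstrass and Painlevé (1903); see also Kolchin (1973) and Buchstaber & Krichever (1996). We derive the form we need from Weil (1955). Our main structural result assumes neither analyticity nor an addition law.

**Theorem 3.6 (rigidity).** *Let $f$ be $C^\infty$ on $I$ and have an identity there. Then, on $I$, the function $f$ is analytic and algebraic over the quasi-abelian functions. If the identity is multilinear, then $f$ is quasi-abelian on $I$.*

*Sketch of the proof.* Where $f$ is analytic, varying one row and one column of $\mathbf H$ shows that $f(c+x+y)$ is algebraic over $\mathcal F$ for some $c$. The operator $\partial_x-\partial_y$ kills this function, so it kills the coefficients of its minimal polynomial. Those coefficients therefore have addition laws.

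To prove analyticity, we first extract an algebraic differential equation from the identity. That alone is insufficient, since such equations can have very flexible smooth solutions (Rubel, 1981). However, the first step lets us continue $f$ analytically past the ends of each interval of analyticity. We use this to produce a nonsingular differential equation at a supposed point of non-analyticity, which is a contradiction.

Corollary 3.4 and Theorem 3.6, with $I=(0,\infty)$, give rows III and IV of Theorem 3.1.

### 3.3. Exponentiated masks

**Corollary 3.7.** *Let $f=\exp(\tau)$, where $\tau$ is entire, real on $\mathbb R$ and not affine. Then $P_f(L)\ge\frac12\lfloor L/2\rfloor^2$ for $L\ge4$.*

This covers the Gaussian mask and all masks whose logits are nonconstant finite sums of sinusoids. Since the hard weights are rational, the dependence on the weights in the algorithm of Choromanski et al. (2024) for exponentiated quadratics cannot be removed.

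## 4. Masking with quasi-abelian functions

Call $f$ *piecewise quasi-abelian* if finitely many breakpoints split $(0,\infty)$ into open intervals on each of which $f$ is quasi-abelian. The values at the breakpoints are arbitrary.

**Lemma 4.1.** *If $f$ is piecewise quasi-abelian, then $T_f(L)=O(L^{2-\varepsilon})$ for some $\varepsilon>0$.*

*Sketch of the proof.* Centroid decomposition reduces the problem to the matrices $\mathbf H(a,b)$, as in Choromanski et al. (2022; 2024). The group law gives a formula of type (1). We put small groups of columns over a common denominator and evaluate all numerators by rectangular matrix multiplication, as in the polynomial method of Williams (2014). Entries where (1) reads $0/0$ require a bounded number of additional formulas.

### 4.1. Linear-time masks

**Lemma 4.2.** *If $f$ is an exponential polynomial, then $T_f(L)=O(L)$. If $f$ is analytic on $(0,\infty)$ and is not an exponential polynomial, then $P_f(L)=\Omega(L\log L/\log\log L)$.*

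The upper bound is the two-pass algorithm of Choromanski et al. (2022), with matrix exponentials in place of scalar ones. The lower bound adapts the count of Shoup & Smolensky (1997) for Vandermonde matrices. We count products of minors, which are multilinear in the circuit's coefficients whatever its depth (compare Lindström, 1973).

Lemmas 4.1 and 4.2 complete the proof of Theorem 3.1.

## 5. Additional results & some open questions

**Power laws.** The masks $f(z)=(1+z)^\beta$, which for $\beta<0$ correspond to the logarithmic positional biases of Chi et al. (2022), meet all four classes.

| Exponent $\beta$ | Class | Reason |
|---|---|---|
| nonnegative integer | I | polynomial |
| negative integer | II | rational, with a pole |
| rational, not an integer | III | algebraic, with a branch point |
| irrational | IV | infinitely many branches around $-1$ |

**Local attention.** The lower bounds of Section 3 need only one interval $I$. Corollary 3.4, Theorem 3.6 and Lemma 4.1 therefore give the following.

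**Corollary 5.1.** *Suppose $f$ is $C^\infty$ outside a finite set. If $f$ is piecewise quasi-abelian, then $T_f(L)=O(L^{2-\varepsilon})$. Otherwise $P_f(L)=\Omega(L^2/\log L)$. If $f$ is $C^\infty$ but not analytic on some open interval, then $P_f(L)=\Theta(L^2)$.*

Thus every nonzero smooth window with bounded support has quadratic cost. In contrast, the $C^k$ window $\max(1-z,0)^{k+1}$ is truly sub-quadratic for every $k$. No finite order of differentiability can replace smoothness in Theorem 3.1.

**What remains open.** Our bounds are tight up to constants for classes I and IV, apart from the trivial case $f=0$. For class III they leave a factor $\log L$, so we do not know whether $\sqrt z$ needs $\Omega(L^2)$ operations. For class II we do not determine the exponent, and we ask:

*Which quasi-abelian functions admit near-linear circuits?*

Our lower bounds concern exact products. They do not exclude fast approximation to a prescribed accuracy.

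## 6. Conclusion

For smooth functions on weighted trees, the linear-time result of Choromanski et al. (2022) extends to exponential polynomials and no further. Truly sub-quadratic masking extends to quasi-abelian functions and no further. For every other smooth function, forming the mask explicitly is optimal up to a logarithmic factor.

## A. Appendix

### A.1. Proof of Lemma 3.3

The *skeleton* of a circuit consists of its wiring and its choice of outputs, without the coefficients. Pad circuits to exactly $s$ gates. With $n$ inputs and $n$ outputs there are at most $(n+s)^{2s+n}$ skeletons.

A skeleton $\sigma$ with coefficients $\theta\in\mathbb C^{2s}$ computes a matrix $\mathbf M_\sigma(\theta)$. Each entry is a sum, over input-output paths, of the product of the coefficients on the path. It is therefore a multilinear integer polynomial in $\theta$.

If $2s<n^2$, the $n^2$ entries of $\mathbf M_\sigma$ are algebraically dependent over $\mathbb Q$. Choose one nonzero relation for each skeleton and let $\Phi$ be their product.

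For the second claim, multilinear polynomials $\Phi$ form a real vector space of dimension $2^{n^2}$. The polynomial $\Phi(\mathbf M_\sigma(\theta))$ has degree at most $n^2$ in each coordinate of $\theta$. Requiring it to vanish for all $\sigma$ imposes at most

$$(n+s)^{2s+n}(n^2+1)^{2s}\le n^{3(4s+n)}\le 2^{0.6n^2+3n\log_2n}<2^{n^2}$$

real linear conditions. Hence a nonzero solution exists. ∎

### A.2. Proof of Lemma 3.5

We use the following result.

**Theorem (Weil, 1955).** *Let $V$ be an irreducible complex variety and let $\mu:V\times V\dashrightarrow V$ be an associative rational map. Suppose that $(p,q)\mapsto(p,\mu(p,q))$ and $(p,q)\mapsto(\mu(p,q),q)$ are birational. Then some birational map from $V$ to a connected algebraic group carries $\mu$ to the group law.*

For a subfield $E\subseteq\mathcal M$ and a nonzero linear form $\xi$, write $E_\xi=\{u(\xi):u\in E\}$. Juxtaposition denotes the compositum of fields.

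Expansion in $y$ embeds the meromorphic germs in $(x,y)$ into $\mathcal M_x((y))$. Comparing coefficients shows that germs $v_l(y)$ that are linearly independent over $\mathbb C$ remain so over $\mathcal M_x$. Hence $E_xE_y\cong\mathrm{Frac}(E\otimes_{\mathbb C}E)$, and likewise in three variables.

**Step 1: the addition law can be written using derivatives of $h$.** Let $K=\mathbb C(h,h',h'',\dots)$. Write (1) with linearly independent $v_l$ as

$$\Big(\sum_{m\ge0}h^{(m)}(x)\frac{y^m}{m!}\Big)\sum_l r_l(x)v_l(y)=\sum_l p_l(x)v_l(y).\tag{2}$$

Comparing powers of $y$ gives a homogeneous linear system over $K$ in the finitely many unknowns $p_l,r_l$. It has a nonzero solution in $\mathcal M$, so it has one in $K$. In that solution some $r_l$ is nonzero, since otherwise independence of the $v_l$ would force all $p_l=0$.

We may thus assume $p_l,r_l\in K$. Dividing in (2) shows that every $h^{(m)}$ lies in the field generated by the $p_l$ and $r_l$. So $K$ is finitely generated.

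Now rewrite both sums in a basis of the span of the $p_l$ and $r_l$, and repeat the argument with $x$ and $y$ exchanged. This places the factors depending on $y$ in $K$ as well. Thus $h(x+y)\in K_xK_y$, and differentiating in $x$ gives $K_{x+y}\subseteq K_xK_y$.

**Step 2: the group.** Let $E$ be generated by $K$ and the reflections $u(-z)$ for $u\in K$. It is finitely generated. Negating both variables in Step 1 handles the reflections, so $E_{x+y}\subseteq E_xE_y$. Substituting $(x+y,-y)$ for $(x,y)$ gives $E_x\subseteq E_{x+y}E_{-y}=E_{x+y}E_y$. By symmetry,

$$E_xE_y=E_{x+y}E_y=E_xE_{x+y}.\tag{3}$$

Let $V$ be a variety with function field $E$. The embedding $u\mapsto u(x+y)$ defines a rational map $\mu:V\times V\dashrightarrow V$. It is commutative. It is associative because both iterated products correspond to $u\mapsto u(x+y+w)$. Equation (3) gives the two birationality conditions. By Weil's theorem, $E=\mathbb C(\mathbb G)$ for a connected commutative algebraic group $\mathbb G$ with group law $\mu$.

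**Step 3: the homomorphism.** Choose a nonempty affine open set $U\subseteq\mathbb G$. Its coordinate functions are germs in $E$. They define a holomorphic map $\gamma$ from a small punctured disc to $U$, such that $R\circ\gamma$ is the germ corresponding to $R$ for every $R\in\mathbb C(\mathbb G)$.

Since $E\otimes E$ embeds in the germs in two variables, $(\gamma(x),\gamma(y))$ avoids any given proper subvariety of $U\times U$ on a dense set. The definition of $\mu$ therefore gives $\gamma(x+y)=\gamma(x)\gamma(y)$ on a dense set. By continuity, this holds whenever $x$, $y$ and $x+y$ are small and nonzero.

For a small fixed $y_0\ne0$, the formula $\gamma(x)=\gamma(x+y_0)\gamma(y_0)^{-1}$ extends $\gamma$ holomorphically to $0$. So $\gamma$ is a local homomorphism, and it extends to $\mathbb C$ as $z\mapsto\exp_{\mathbb G}(z\gamma'(0))$. Its image is Zariski dense because nonzero rational functions give nonzero germs. Finally $h\in E$, so $h=R\circ\gamma$ for some $R$. ∎

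### A.3. Proof of Theorem 3.6

Let $\Phi$ be an identity of $f$ on $I$ that has degree at most $e$ in each entry.

**Step 1: intervals of analyticity.** Let $J\subseteq I$ be an open interval on which $f$ is analytic. We claim that on $J$, the function $f$ satisfies a monic equation of degree at most $e$ with quasi-abelian coefficients.

Among the identities on $J$ of degree at most $e$ in each entry, take one of least total degree. It is nonconstant. After permuting rows and columns, write it as

$$\sum_{l=0}^{e'}\Phi_lX_{11}^l,\qquad 1\le e'\le e,\quad \Phi_{e'}\ne0,$$

where no $\Phi_l$ involves $X_{11}$. By minimality, $\Phi_{e'}(\mathbf H(a,b))\ne0$ for some $(a,b)$ with all $a_i+b_j\in J$.

Put $c=a_1+b_1$, and replace $a_1,b_1$ by $a_1+x,\ b_1+y$. Every entry other than $X_{11}$ depends on at most one of $x,y$. Hence $g=f(c+x+y)$ is algebraic of degree at most $e$ over $\mathcal F$. Let

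$$g^d+c_{d-1}g^{d-1}+\dots+c_0=0$$

be its minimal equation.

We now use a standard argument about constants of differential fields. The derivation $D=\partial_x-\partial_y$ preserves $\mathcal F$ and kills $g$. Applying it gives $\sum_{l<d}(Dc_l)g^l=0$, so every $Dc_l$ is zero by minimality. Expanding in $y$ in the coordinates $(x+y,y)$ shows that $c_l=h_l(x+y)$ for some $h_l\in\mathcal M$.

Since $c_l\in\mathcal F$, Lemma 3.5 shows that $h_l$ is quasi-abelian. The equation $f(z)^d+\sum_{l<d}h_l(z-c)f(z)^l=0$ holds near $c$, and so on $J$ by analytic continuation. This proves the claim. If $e=1$, it says that $f$ is quasi-abelian on $J$.

It remains to prove that $f$ is analytic on all of $I$. Let $Z$ be the relatively closed set of points of $I$ where it is not, and suppose $Z\ne\emptyset$.

**Step 2: endpoints.** Let $J$ be a component of $I\setminus Z$ and let $c\in I$ be an endpoint of $J$. The coefficients in Step 1 are meromorphic at $c$. By Puiseux's theorem, near $c$ the restriction $f|_J$ is a convergent Laurent series in $|z-c|^{1/N}$ for some $N$.

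If an exponent other than a nonnegative integer occurred, the least such exponent would make some derivative of $f$ unbounded near $c$. This contradicts smoothness. So $f|_J$ extends analytically past $c$, and the extension has the same Taylor series at $c$ as $f$.

Applying this on both sides of a point shows that $Z$ has no isolated points.

**Step 3: a differential equation.** For $\Psi\in\mathbb R[Y_0,Y_1,\dots]$, write $\Psi[f]=\Psi(f,f',\dots)$. Expand

$$\Phi\Big(\Big[\sum_{m\ge0}Y_m\frac{(a_i+b_j)^m}{m!}\Big]_{i,j}\Big)$$

as a formal power series in $(a,b)$, and call its coefficients $\Psi_\kappa$. For each $z\in I$, the function $\Phi([f(z+a_i+b_j)])$ vanishes near $(a,b)=0$. Hence $\Psi_\kappa[f]=0$ on $I$ for all $\kappa$.

Some $\Psi_\kappa$ is nonzero. Otherwise $\Phi([p(a_i+b_j)])$ would vanish identically for every polynomial $p$. By interpolation at $n^2$ distinct sums $a_i+b_j$, every real matrix has the form $[p(a_i+b_j)]$, so $\Phi$ would be zero.

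**Step 4: the contradiction.** By Step 3 we may choose a nonzero $\Psi$ of least total degree such that $\Psi[f]$ vanishes on $Z$. It is nonconstant. Let $Y_m$ be its highest variable. By minimality, there is $z_0\in Z$ with

$$\frac{\partial\Psi}{\partial Y_m}[f](z_0)\ne0.\tag{4}$$

We argue as in the Corominas–Sunyer Balaguer characterization of polynomials. Since $Z$ has no isolated points, all derivatives of the smooth function $\Psi[f]$ vanish on $Z$. Each component $J$ of $I\setminus Z$ has an endpoint in $Z$. By Step 2, $\Psi[f]|_J$ extends analytically past that endpoint with zero Taylor series, so it vanishes on $J$. Thus $\Psi[f]=0$ on all of $I$.

If $m=0$, then (4) makes $f$ constant near $z_0$. If $m\ge1$, the implicit function theorem gives $f^{(m)}=\psi(f,\dots,f^{(m-1)})$ near $z_0$ with $\psi$ analytic, and solutions of such an equation are analytic. Both cases contradict $z_0\in Z$.

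Hence $Z$ is empty, and Step 1 with $J=I$ finishes the proof. ∎

### A.4. Proof of Corollary 3.7

**Theorem (Borel, 1897).** *If $g_1,\dots,g_N$ are entire functions on $\mathbb C$ and no two differ by a constant, then $e^{g_1},\dots,e^{g_N}$ are linearly independent over $\mathbb C$.*

Suppose $f=e^\tau$ has an identity. By analytic continuation it holds for all $(a,b)\in\mathbb C^{2n}$. It is a linear relation among functions $\exp\big(\sum m_{ij}\tau(a_i+b_j)\big)$ with distinct integer matrices $(m_{ij})$.

Two of these exponents differ by $\sum\delta_{ij}\tau(a_i+b_j)$ with some $\delta_{ij}\ne0$. This difference is nonconstant, because $\partial_{a_i}\partial_{b_j}$ maps it to $\delta_{ij}\tau''(a_i+b_j)\not\equiv0$.

Choose a point at which each of the finitely many differences takes a value other than its value at $0$. Restricting the relation to the line through $0$ and that point contradicts Borel's theorem. So $f$ has no identity, and Corollary 3.4 applies. ∎

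### A.5. Proof of Lemma 4.1

**Theorem (Coppersmith, 1982).** *For every $\eta>0$, a $w\times R$ matrix and an $R\times w$ matrix with $R\le w^{0.17}$ can be multiplied by a bilinear algorithm using $O(w^{2+\eta})$ arithmetic operations.*

We first bound the cost of an $n\times n$ matrix $\mathbf H(a,b)$ with all $a_i+b_j>0$. Treat each breakpoint as a separate piece on which $f$ is constant. Implied constants depend only on $f$.

**Step 1: finitely many formulas cover all entries.** Let $h$ be the quasi-abelian function on one piece, with group $\mathbb G$ and homomorphism $\gamma$. Take a nonempty affine open set $U\subseteq\mathbb G$, and put $A=\{\phi\circ\gamma:\phi\in\mathbb C[U]\}$. This is a finitely generated algebra of meromorphic functions, isomorphic to $\mathbb C[U]$. It is closed under differentiation, because $\gamma$ is an integral curve of an invariant vector field.

The group law is algebraic, so

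$$Q(x,y)\,h(x+y)=P(x,y)\qquad\text{for some }P,Q\in A\otimes A,\ Q\ne0.$$

Put $P_\nu=\partial_x^\nu P$ and $Q_\nu=\partial_x^\nu Q$. Since $A\otimes A$ is Noetherian, there is an $m$ such that every $Q_\nu$ lies in the ideal $(Q_0,\dots,Q_m)$.

Replacing all $a_i,b_j$ by $a_i+\lambda,\ b_j-\lambda$ does not change $\mathbf H$. Choosing the real number $\lambda$ outside a countable set ensures, for every piece, that no $a_i$ or $b_j$ is a pole of an element of $A$ and that $Q(\cdot,b_j)\not\equiv0$.

Suppose $a_i+b_j$ lies in our piece. Let $\nu$ be least with $Q_\nu(a_i,b_j)\ne0$. It exists because $Q(\cdot,b_j)\not\equiv0$, and $\nu\le m$ by the choice of $m$. Leibniz's rule gives

$$f(a_i+b_j)=P_\nu(a_i,b_j)/Q_\nu(a_i,b_j).$$

Call the pair (piece, $\nu$) the *label* of the entry. Let $\mathbf u(x)\in\mathbb C^k$ list the factors depending on $x$ in all $P_\nu,Q_\nu$, over all pieces and all $\nu\le m$. Here $k$ depends only on $f$. For a fixed column and label, the numerator and denominator above are linear forms in $\mathbf u_i=\mathbf u(a_i)$.

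**Step 2: blocks with one label per column.** Consider a block with at most $t$ rows and $t$ columns in which the label depends only on the column. Its entries are $p_j(\mathbf u_i)/q_j(\mathbf u_i)$, where $p_j,q_j$ are linear forms and $q_j(\mathbf u_i)\ne0$.

Put $r=\lfloor t^{1/(7k)}\rfloor$ and $w=\lceil t/r\rceil\ge t^{6/7}$. Split the columns into at most $w$ groups $B$ of size at most $r$. For each group,

$$\sum_{j\in B}x_j\frac{p_j(\mathbf u)}{q_j(\mathbf u)}=\frac{N_B(\mathbf u)}{\prod_{j\in B}q_j(\mathbf u)},$$

where $N_B$ has degree at most $r$ and its coefficients are linear in $(x_j)_{j\in B}$. The number $R$ of monomials of degree at most $r$ satisfies $R\le(r+1)^k=O(t^{1/7})$. So $R\le w^{0.17}$ for large $t$.

Computing all coefficients takes $O(tR)$ gates. The values $N_B(\mathbf u_i)$ form the product of a constant $t\times R$ matrix and the $R\times w$ coefficient matrix. This splits into at most $r$ products of the shape in Coppersmith's theorem. A bilinear algorithm with one constant argument is a linear circuit, so these products cost $O(rw^{2+\eta})$ gates. Dividing by the constant denominators and summing takes $O(tw)$ more.

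With $\eta=1/(56k)$, the block costs $O(t^{2-1/(8k)})$.

**Step 3: partition into blocks.** Split the columns of $\mathbf H$ into slabs of at most $t=\lfloor n^{1/(k+2)}\rfloor$ columns. Within a slab, the labels of row $i$ are determined by two data:

- the position of $a_i$ among the $O(t)$ numbers $c-b_j$, where $c$ is a breakpoint;
- which of $O(t)$ fixed linear forms vanish at $\mathbf u_i$.

The set of vanishing forms is determined by a maximal independent subset of it, which has at most $k$ elements. So there are $O(t^{k+1})$ label patterns.

Group the rows by pattern and cut each group into sets of at most $t$ rows. This gives $n/t+O(t^{k+1})=O(n/t)$ blocks per slab, each covered by Step 2. Hence

$$C(\mathbf H)=O\big((n/t)^2\,t^{2-1/(8k)}\big)=O(n^{2-\varepsilon}),\qquad\varepsilon=\frac1{8k(k+2)}.$$

**Step 4: trees.** Remove a centroid $v$, leaving subtrees $G_l$ with $L_l\le L/2$ nodes. Put $d_i=\mathrm{dist}(i,v)$. The mask restricted to $G-v$ equals

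$$[f(d_i+d_j)]_{i,j\ne v}-\bigoplus_l[f(d_i+d_j)]_{i,j\in G_l}+\bigoplus_l\mathbf M(G_l,f).$$

The first two terms, together with the row and column of $v$, cost $O(L^{2-\varepsilon})$. We recurse on the third. Since $\sum_lL_l^{2-\varepsilon}\le2^{-(1-\varepsilon)}L^{2-\varepsilon}$, the total cost is $O(L^{2-\varepsilon})$. ∎

### A.6. Proof of Lemma 4.2

**Upper bound.** Write the exponential polynomial as $f(z)=\mathbf p^\top e^{z\mathbf A}\mathbf q$, with $\mathbf A$ a matrix of fixed size. Root the tree. Let $\pi(i)$ be the parent of $i$, and put $\mathbf E_i=e^{\mathrm{dist}(i,\pi(i))\mathbf A}$. Compute, first upwards and then downwards,

$$\mathbf s_i=x_i\mathbf q+\sum_{j:\pi(j)=i}\mathbf E_j\mathbf s_j,\qquad \mathbf w_{\rm root}=\mathbf s_{\rm root},\qquad \mathbf w_i=\mathbf s_i+\mathbf E_i(\mathbf w_{\pi(i)}-\mathbf E_i\mathbf s_i).$$

By induction, $\mathbf s_i$ is the sum of $x_je^{\mathrm{dist}(i,j)\mathbf A}\mathbf q$ over the subtree of $i$, and $\mathbf w_i$ is the same sum over the whole tree. Output $i$ is $\mathbf p^\top\mathbf w_i+(f(0)-\mathbf p^\top\mathbf q)x_i$. This uses $O(L)$ gates.

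**Lower bound.** Let $f$ be analytic and not an exponential polynomial.

*Step 1: the minors.* The translates $f(\cdot+b)$ with $b>0$ span an infinite-dimensional space. Indeed, a finite-dimensional span would be closed under pointwise limits and would contain all derivatives of $f(\cdot+1)$. Then $f$ would satisfy a linear differential equation with constant coefficients, and so be an exponential polynomial.

Let $N=3n$, and choose $b_1,\dots,b_N>0$ such that the functions $u_j=f(\cdot+b_j)$ are linearly independent. By analyticity, there is $c>0$ at which the Wronskian of $u_1,\dots,u_m$ is nonzero for every $m\le N$. For $\alpha$ in a small ball around $0\in\mathbb R^N$, put $\mathbf H_\alpha=[u_j(c+\alpha_i)]$.

For $S\subseteq[N]$, let $D_S(\alpha)$ be the minor of $\mathbf H_\alpha$ on rows $S$ and the first $|S|$ columns. By Taylor expansion and Cauchy–Binet, its lowest-degree part is a nonzero multiple of the Vandermonde determinant of $(\alpha_i)_{i\in S}$. In lexicographic order with $\alpha_N>\dots>\alpha_1$, that part has leading monomial

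$$\prod_{i\in S}\alpha_i^{\,|\{i'\in S:\ i'<i\}|}.$$

*Step 2: many independent products.* Let $k=\lfloor\log_2n\rfloor$. Given sets $B_1,\dots,B_n\subseteq[k]$, each of size $\lfloor k/2\rfloor$, define for $l\in[k]$

$$S_l=[2^l]\ \cup\ \{n+2i:l\in B_i\}\ \cup\ \{n+2i-1:l\notin B_i\}.$$

In the leading monomial of the lowest-degree part of $\prod_lD_{S_l}$, the exponent of $\alpha_{n+2i}$ is

$$(i-1)\lfloor k/2\rfloor+\sum_{l\in B_i}2^l.$$

This determines $B_i$. The products therefore have distinct leading monomials and are linearly independent. Their number is $\binom{k}{\lfloor k/2\rfloor}^n\ge(2^k/(k+1))^n$.

*Step 3: comparison with a circuit.* Put $s=P_f(2N)$. If the $\alpha_i$ are distinct, then $\mathbf H_\alpha$ is a submatrix of a path mask on $2N$ nodes, so it has cost at most $s$. There are finitely many skeletons. Hence one skeleton $\sigma$ serves a set of parameters $\alpha$ that is not Lebesgue-null.

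An input-output path uses each wire at most once. As a function of a single coefficient $\theta_e$, the matrix $\mathbf M_\sigma(\theta)$ therefore has the form $\mathbf M_0+\theta_e\mathbf y\mathbf z^\top$. So each of its minors is affine in $\theta_e$. Products of $k$ minors thus lie in a space of polynomials of dimension $(k+1)^{2s}$.

A linear relation among these polynomials gives the same relation among the corresponding products of the $D_S(\alpha)$ on a non-null set. By analyticity, it then holds identically. Step 2 now gives $(k+1)^{2s}\ge(2^k/(k+1))^n$, that is,

$$P_f(6n)\ge\frac n2\Big(\frac{k}{\log_2(k+1)}-1\Big)=\Omega\Big(\frac{n\log n}{\log\log n}\Big).$$

Since $P_f$ is nondecreasing, the lemma follows. ∎
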